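# Stable Steps Find Sharp Minima: The Implicit Bias of Proximal and Batch-Reusing Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic proximal point method (SPP) is a stable substitute for SGD, and near an isolated minimizer the two are asymptotically equivalent. We show that this equivalence fails in overparameterized models. Label noise drives SGD toward flat minima, but it drives SPP toward sharp ones. For regression with label noise, we derive the implicit regularizer of every Runge–Kutta update that reuses a batch, with an error bound jointly controlled by the step size and the noise level. We then prove a tight trade-off between stability and flattening: no such update that is nonexpansive on convex losses at all step sizes can flatten. In a sparse regression model where SGD is known to recover the target, the test error of SPP diverges at every step size and from almost every initialization. Finally, we show that damped Gauss–Newton descends exactly the regularizer that SPP ascends.

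## 1 Introduction

We consider training a nonlinear model by minimizing

$$
f(x)=\frac1{2n}\sum_{i=1}^n\bigl(p_i(x)-y_i\bigr)^2,\qquad x\in\mathbb R^d,
$$

where $p_i(x)$ is the prediction on the $i$-th sample and $d>n$. Each step draws a uniformly random batch $\gamma\subseteq[n]$ of size $m$ and fresh independent label noise $\epsilon_i$, uniform on $\{\pm\varsigma\}$. The batch loss is

$$
f_\gamma(x)=\frac1{2m}\sum_{i\in\gamma}\bigl(p_i(x)-y_i-\epsilon_i\bigr)^2 .
$$

This is a standard model for the implicit bias of stochastic training. After fitting the data, SGD moves along the manifold of minimizers and decreases the trace of the Hessian (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022).

The *stochastic proximal point method*, also called implicit SGD, replaces the gradient step by

$$
x_{k+1}\in\arg\min_x\Bigl\{f_{\gamma_k}(x)+\frac1{2\eta}\|x-x_k\|^2\Bigr\}.\tag{1}
$$

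On convex losses it is nonexpansive at every step size $\eta$. At a nondegenerate isolated minimizer this stability is asymptotically free, since SPP has the same limiting covariance as SGD (Toulis and Airoldi, 2017; Asi and Duchi, 2019). To our knowledge, the corresponding question for overparameterized models has remained open:

*Which minima do stable stochastic methods select, and can they retain the implicit bias of SGD?*

**Batch-reusing schemes.** We study the class of all Runge–Kutta steps on the batch loss. A *scheme* consists of a square matrix $A=(a_{ij})$ and a vector $b$ with $\sum_i b_i=1$, and it computes

$$
Y_i=x-\eta\sum_j a_{ij}\nabla f_\gamma(Y_j),\qquad
\Phi_\gamma(x)=x-\eta\sum_i b_i\nabla f_\gamma(Y_i).\tag{2}
$$

We allow $M\ge1$ workers with independent batches and noise, whose outputs are averaged:

$$
x_{k+1}=\frac1M\sum_{l=1}^M\Phi_{\gamma_{k,l}}(x_k).\tag{3}
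$$

SGD is the one-stage scheme $A=0$, and SPP is $A=1$. The class also contains repeated steps on one batch (data echoing), same-batch extragradient, and averaged local or proximal updates of the kind used in Reptile and FedProx.

We make three contributions.

- We find the implicit regularizer of every scheme. At small step size it is $(1/M-2b^\top A\mathbf 1)\operatorname{tr}\nabla^2f$, so SPP follows the flow of SGD backward in time.
- We prove that the loss of flattening is forced by stability, through an inequality that is attained at every stability level. For SPP we also prove, without any limit in the step size or noise, that it can destroy generalization.
- We identify a remedy outside the class. Damped Gauss–Newton flattens, whereas damped Newton sharpens.

## 2 Related Work

**Dynamics near a manifold of minimizers.** Li et al. (2022), building on Katzenberger (1991), obtained the small-step limit of SGD over $\Theta(\eta^{-2})$ iterations. Damian et al. (2021) found a step-size-dependent spectral regularizer for label-noise SGD. Both regularizers are the case $A=0$ of our formula. Extensions treat Local SGD with a fresh batch at each local step (Gu et al., 2023) and general noise injection (Shalova et al., 2024). Xu et al. (2026) show in a solvable model that anisotropic label noise can favor sharper minima. Our noise is isotropic, and only the update rule changes.

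**Effects of reusing a batch.** Taylor expansions produce gradient-norm and gradient-variance terms for Reptile (Nichol et al., 2018), SGD (Smith et al., 2021), and unnormalized sharpness-aware minimization (Compagnoni et al., 2023). For the last method, Luo et al. (2025) separate a same-batch drift, which depends on the per-worker batch size, from a diffusion, which depends on the total batch size. Our one-step computation uses the same separation. These expansions describe $O(1/\eta)$ iterations, too few to see the motion studied here. The constant $b^\top A\mathbf1$ is also the classical Itô–Stratonovich coefficient of a Runge–Kutta method (Rümelin, 1982).

**Contractivity of Runge–Kutta methods.** The quadratic form in our stability theorem is that of algebraic stability (Burrage and Butcher, 1979) and circle contractivity (Dahlquist and Jeltsch, 1979). Those theories concern general dissipative vector fields. We need a necessary condition when only convex gradient fields are tested. To obtain it we prescribe different Hessians at different stages, as in the counterexample of Sanz-Serna and Zygalakis (2020).

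## 3 Theory

### 3.1 Notation and assumption

Let $\Gamma$ be the manifold of points at which $f=0$ and $\nabla p_1,\dots,\nabla p_n$ are linearly independent. We write $\nabla_\Gamma$ for the gradient along $\Gamma$, and $\lambda_1\ge\dots\ge\lambda_n>0$ for the nonzero eigenvalues of $\nabla^2f$ there.

For a scheme, put $g(z)=(I+zA)^{-1}\mathbf1$ and define the rational functions

$$
\beta=\sum_i b_ig_i,\qquad \alpha=\sum_i b_ig_i^2,\qquad
\omega=\sum_i b_ig_i(Ag)_i,\qquad R=1-z\beta .
$$

On a quadratic of curvature $\lambda$, one step multiplies the iterate by $R(\eta\lambda)$. We set $\kappa=\omega(0)=b^\top A\mathbf1$.

**Assumption 3.1.** The functions $p_i$ are smooth, and $\mathcal C\subset\Gamma$ is compact. The constants $\bar\eta,\bar z>0$ satisfy $\bar\eta\lambda_1<\bar z$ on $\mathcal C$. The matrix $I+zA$ is invertible on $[0,\bar z]$, and $|R(z)|<1$ on $(0,\bar z]$.

This is linear stability. It holds for every scheme when $\bar\eta$ is small, and for SPP with any $\bar\eta$. When (2) is implicit we use its unique solution near $x$. For SPP this is the global minimizer in (1), as shown in Appendix B.

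### 3.2 Overview of the approximation

Set

$$
\sigma=\varsigma/\sqrt m,\qquad \varepsilon=\sigma\sqrt\eta,\qquad h=\eta^2\sigma^2,\qquad \nu=\mathbb 1\{m<n\}.
$$

The iterates fluctuate at distance about $\varepsilon$ from $\Gamma$ and drift along it by about $h$ per step.

**Definition 3.2 (Tracking).** The iterates *track* a flow $\dot X=v_\eta(X)$ on $\Gamma$ if, for all $T,\bar\sigma>0$ and every integer $q\ge3$, there are $C,\varepsilon_0>0$ with the following property. Suppose that $0<\eta\le\bar\eta$, $0<\sigma\le\bar\sigma$, $\varepsilon+\eta\nu\le\varepsilon_0$, $X([0,T])\subset\mathcal C$ and $x_0=X(0)$. Then for all $\delta\in(0,1]$,

$$
\mathbb P\Bigl(\max_{k\le T/h}\|x_k-X(kh)\|>\delta\Bigr)
\le C\Bigl(\frac{(\varepsilon+\eta\nu)^2}{\delta^2}+\frac{\varepsilon^{2q-4}}{\delta^{2q}}\Bigr).\tag{4}
$$

An undefined iterate counts as a deviation larger than $\delta$.

The constants do not depend on $\eta$ or $\sigma$. Hence (4) covers both $\eta\to0$ at any batch size and noise level, and $\sigma\to0$ at full batch and any step size $\eta\le\bar\eta$.

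### 3.3 The implicit regularizer of a batch-reusing scheme

**Theorem 3.3 (Limiting flow; proved in Appendices A and B).** Under Assumption 3.1, the iterates (3) track

$$
\dot X=-\frac14\nabla_\Gamma\mathcal R_\eta(X),\qquad
\mathcal R_\eta=\sum_{j=1}^n\int_0^{\lambda_j}\varphi(\eta t)\,dt,\tag{5}
$$

where

$$
\varphi=\frac{2\alpha\beta}{M(1+R)}-2\omega.\tag{6}
$$

In particular, $\mathcal R_\eta=(1/M-2\kappa)\operatorname{tr}\nabla^2f+O(\eta)$.

The first term of (6) comes from fluctuations around $\Gamma$, which averaging reduces. The second comes from using the same noise twice within a step, and averaging leaves it unchanged.

If $\varphi>0$, the flow descends a function that increases in every $\lambda_j$, and we say that the method *flattens*. If $\varphi<0$, it ascends such a function, and the method *sharpens*.

Since $g=\mathbf1-zAg$, we have $\alpha=\beta-z\omega$. Therefore

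$$
\varphi=\frac1M\cdot\frac{2(\beta^2-2\omega)}{1+R}-2\Bigl(1-\frac1M\Bigr)\omega.\tag{7}
$$

Substitution gives the following cases.

| Scheme | $\kappa$ | $\varphi(z)$ for $M=1$ |
|---|---|---|
| SGD | $0$ | $\dfrac{2}{2-z}$ |
| $E$ steps of size $\eta/E$ on one batch | $\dfrac{E-1}{2E}$ | $\dfrac{2\sum_{i=0}^{E-1}(1-z/E)^{2i}}{E^2\,(1+(1-z/E)^E)}$ |
| Implicit midpoint, $A=1/2$ | $1/2$ | $0$ |
| Same-batch extragradient | $1$ | $-\dfrac{2(1-z^2)}{2-z+z^2}$ |
| SPP | $1$ | $-\dfrac{2}{(1+z)(2+z)}$ |

**Corollary 3.4 (SPP sharpens).** With $M=1$, SPP tracks

$$
\dot X=+\frac1{2\eta}\nabla_\Gamma\sum_{j=1}^n\log\frac{1+\eta\lambda_j}{1+\eta\lambda_j/2}.
$$

As $\eta\to0$ this becomes $\dot X=\frac14\nabla_\Gamma\operatorname{tr}\nabla^2f$, the time reversal of the flow of SGD.

Ordinary gradient steps can also reverse the bias. If each of $M$ workers takes $E$ steps on its own batch, then $\varphi(0)=1/M+1/E-1$. Two workers taking three steps each already sharpen. With a fresh batch at each local step, Local SGD instead flattens faster than SGD (Gu et al., 2023).

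### 3.4 Stability rules out flattening

Call a scheme *$\ell$-contractive* if $\|\Phi(x)-\Phi(x')\|\le\|x-x'\|$ whenever it is applied to a smooth convex loss with $L$-Lipschitz gradient and $\eta L\le\ell$. This must hold in every dimension and for all solutions of (2). Nonexpansiveness is the property behind the convex stability bounds of Hardt et al. (2016). SGD is $2$-contractive, and SPP is $\ell$-contractive for every $\ell$.

**Theorem 3.5 (Stability–flatness trade-off; proved in Appendix C).** If a scheme is $\ell$-contractive, then

$$
\beta(z)^2-2\omega(z)\le\frac2\ell\,\alpha(z)\tag{8}
$$

for every $z\ge0$ at which $I+zA$ is invertible. In particular, $1-2\kappa\le2/\ell$. For every $\ell>0$, some $\ell$-contractive scheme attains equality in (8) at all such $z$.

If a scheme is $\ell$-contractive for every $\ell$, then throughout its range of linear stability,

$$
\varphi(z)\le-\Bigl(1-\frac1M\Bigr)\beta(z)^2\le0 .
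$$

Thus enlarging the contractive range of SGD by some factor divides the leading flattening coefficient by at least that factor. An unconditionally contractive scheme is at best neutral with one worker, and it strictly sharpens with two or more.

### 3.5 Consequences for generalization

Consider the diagonal linear network $x=(u,v)\in\mathbb R^{2D}$, with

$$
w=u\odot u-v\odot v,\qquad p_i(x)=\langle F_i,w\rangle,\qquad y=Fw^* .
$$

Here $F\in\{\pm1\}^{n\times D}$ has rows $F_i$, and $n<D$. The test error on uniform sign inputs is $\|w-w^*\|^2$.

For uniformly random $F$, Li et al. (2022) show that $O(\|w^*\|_0\log D)$ samples suffice for label-noise SGD. From almost every initialization, a small enough step size reaches any prescribed accuracy with high probability. The next result for SPP holds at every step size.

**Theorem 3.6 (SPP fails to generalize; proved in Appendix D).** Run (1) with $m=1$ and any $\eta,\varsigma>0$, from a point with no zero coordinate. Put $\psi_0=\log|u_0/v_0|$, coordinatewise, and

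$$
d_0=2\min_j|u_{0,j}v_{0,j}|\cdot\operatorname{dist}(\psi_0,\operatorname{row}F).
$$

The following hold almost surely.

1. $\limsup_{N\to\infty} N^{-1}\sum_{k<N}f(x_k)$ is at most a finite deterministic constant.
2. $\|w_k\|\ge d_0$ for every $k$. If $d_0>0$, which holds for Lebesgue-almost every initialization, then
$$\liminf_{k\to\infty}\frac{\|w_k-w^*\|^2}{k}>0.$$
3. If $u_0=v_0$ is any nonzero multiple of $\mathbf1$, then $\operatorname{dist}(w_k,\operatorname{row}F)\to0$.

So the test error generically diverges while the average training loss stays bounded. When $d_0>2\|w^*\|$, every iterate is worse than the zero predictor, and early stopping cannot help.

Part 3 shows that small balanced initialization also fails in the long run. For uniformly random $F$, the expected projector onto $\operatorname{row}F$ commutes with signed permutations, so it is a multiple of the identity with trace at most $n$. Hence

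$$
\mathbb E\liminf_k\|w_k-w^*\|^2\ge(1-n/D)\|w^*\|^2 .
$$

## 4 Practical Method

Theorem 3.5 shows that a remedy must lie outside the class (2). Two familiar candidates have the form

$$
\Phi_\gamma(x)=x-\eta\bigl(I+\eta H_\gamma(x)\bigr)^{-1}\nabla f_\gamma(x).\tag{9}
$$

Damped Newton uses $H_\gamma=\nabla^2f_\gamma$. Damped Gauss–Newton, also known as the stochastic prox-linear method (Duchi and Ruan, 2018), uses $H_\gamma=\frac1m\sum_{i\in\gamma}\nabla p_i\nabla p_i^\top$. Both coincide with SPP on linear models. Both have $R(z)=1/(1+z)$, so they are linearly stable at every step size.

**Theorem 4.1 (Proved in Appendix B).** For smooth $p_i$, any compact $\mathcal C\subset\Gamma$ and any $\bar\eta$, the averaged iterates of (9) track (5), with

$$
\varphi_{\rm GN}(z)=\frac{2}{M(1+z)(2+z)}>0,\qquad
\varphi_{\rm Newton}(z)=\frac{2(1-z)}{M(1+z)(2+z)}-\frac2{1+z}<0 .
$$

For $M=1$ we have $\varphi_{\rm GN}=-\varphi_{\rm SPP}$. Linearizing the model inside the proximal step therefore keeps its linear stability and exactly reverses its bias. Newton and Gauss–Newton differ only in the residual-weighted part of the Hessian, whose role in explicit gradient penalties was studied by Dauphin et al. (2024).

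## 5 Conclusion

On a manifold of minimizers, SPP and SGD move in opposite directions, and every unconditionally contractive Runge–Kutta scheme loses the flattening effect of label noise. Damped Gauss–Newton retains this effect while remaining linearly stable. Our results concern the square loss with fresh label noise. For batches smaller than the dataset, the general approximation also requires a small step size, although Theorem 3.6 does not.

## Appendix A. General theory for the slow flow

Let $r=(p-y)/\sqrt n$, let $J$ be its Jacobian, and let $K=JJ^\top$. On $\Gamma$, the eigenvalues of $K$ are $\lambda_1,\dots,\lambda_n$. Up to an additive constant,

$$
\eta f_\gamma=\tfrac12r^\top Ur-\zeta^\top r,\qquad U=\eta\tfrac nm\operatorname{diag}(\mathbb 1_\gamma),\qquad \zeta=\eta\sigma\xi,
$$

where $\xi_i=\sqrt{n/m}\,\mathbb 1\{i\in\gamma\}\epsilon_i/\varsigma$. These variables satisfy

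$$
\mathbb EU=\eta I,\quad \|U-\eta I\|\le n\eta\nu,\quad \mathbb E[\xi\mid U]=0,\quad \mathbb E\xi\xi^\top=I,\quad\|\xi\|=\sqrt n.\tag{10}
$$

Near $\mathcal C$ we use the smooth coordinates $\theta=\pi(x)$ and $s=r(x)$, where $\pi$ is the nearest-point projection onto $\Gamma$. Matrices are evaluated at $\theta$ unless another point is shown. Thus $x=\theta+J^\top K^{-1}s+O(\|s\|^2)$. In matrix expressions, functions of $z$ are evaluated at $\eta K$.

Let $P$ be the orthogonal projector onto the tangent space $\ker J$. For an $n\times n$ matrix $S$, define

$$
\mathcal B(S)=P\sum_{i,j}S_{ij}\nabla^2r_i\,\nabla r_j .
$$

The derivative of $\mathcal R_\eta$ in a tangent direction is $\operatorname{tr}(\varphi(\eta K)\,\partial K)$, and $K_{ij}=\langle\nabla r_i,\nabla r_j\rangle$. Hence

$$
\nabla_\Gamma\mathcal R_\eta=2\mathcal B(\varphi).\tag{11}
$$

**Definition A.1.** Let $\alpha,\beta,\omega$ be rational functions without poles on $[0,\bar z]$. Suppose that $\beta(0)=1$ and that $R=1-z\beta$ satisfies $|R|<1$ on $(0,\bar z]$. An update $\Phi(x,U,\zeta)$ is *regular with profile* $(\alpha,\beta,\omega)$ if the following hold.

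- **(C1)** It is smooth near $\{(\theta,\eta I,0):\theta\in\mathcal C,\ 0\le\eta\le\bar\eta\}$. It satisfies $\Phi(x,0,0)=x$, $\Phi(\theta,U,0)=\theta$ for $\theta\in\Gamma$, and $P(\Phi-x)=O(\|s\|^2+\|\zeta\|^2)$.
- **(C2)** At $U=\eta I$, the linear part of $r(\Phi)$ in $(s,\zeta)$ is $Rs+\beta K\zeta$.
- **(C3)** At $U=\eta I$, the quadratic part of $P(\Phi-x)$ in $(s,\zeta)$ has expectation $-\eta\mathcal L(ss^\top)+h\mathcal B(\omega)$ over $\xi$. Here $\mathcal L$ is a linear map, smooth in $\theta$ and $\eta\in[0,\bar\eta]$, with $\mathcal L(S)=\mathcal B(\alpha SK^{-1})$ whenever $S$ commutes with $K$.

Let $(\theta',s')$ be the coordinates after one averaged step of a regular update, and put

$$
\varrho=\|s\|+\eta\nu+\eta\sigma,\qquad \mathcal E=\eta\varrho\,(\|s\|^2+\varepsilon^2).
$$

We repeatedly use $h=\eta\varepsilon^2$ and $\eta\sigma\le\sqrt{\bar\eta}\,\varepsilon$. Constants below are uniform on a fixed compact neighborhood of the set in (C1).

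**Lemma A.2 (One-step estimates).** There are $\delta_0,\varepsilon_0>0$ such that, if $\|s\|\le\delta_0$, $\operatorname{dist}(\theta,\mathcal C)\le\delta_0$ and $\varepsilon+\eta\nu\le\varepsilon_0$, then:

1. $\|s'-s\|\le C\eta(\|s\|+\sigma)$ and $\|\theta'-\theta\|\le C(\eta\|s\|^2+\eta\sigma\|s\|+h)$.
2. $\mathbb E\|s'\|^{2q}\le(1-c\eta)\|s\|^{2q}+C\eta\varepsilon^{2q}$.
3. $\mathbb E s's'^\top=Rss^\top R+\frac{\sigma^2}M(I-R)^2+O(\mathcal E)$.
4. $\mathbb E\theta'-\theta=-\eta\mathcal L(ss^\top)+h\mathcal B(\omega)+O(\mathcal E)$.

*Proof.* Let $\mathbf U,\boldsymbol\zeta$ collect the variables of all workers. For small $\varepsilon_0$, the segments from each $U_l$ to $0$ and to $\eta I$ lie in the domain of smoothness. One step has length $O(\delta_0+\varepsilon_0)$, so the new point stays in the coordinate chart.

*Normal coordinate.* Write $s'=\mathcal S(s,\mathbf U,\boldsymbol\zeta)$, suppressing $\theta$. By (C1), $\mathcal S(s,0,0)=s$ and $\mathcal S(0,\mathbf U,0)=0$. Consequently

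$$
\mathcal S(s,\mathbf U,0)=\Lambda(\mathbf U)s+O(\eta\|s\|^2)
$$

for a smooth matrix $\Lambda$, which equals $R$ when all $U_l=\eta I$. By (10), $\Lambda-R=O(\eta\nu)$ and $\mathbb E\Lambda-R=O(\eta^2\nu)$.

Decompose $s'=Rs+e_0+e_1+e_2$, where

$$
e_0=\sigma(I-R)\frac1M\sum_l\xi_l,\qquad e_1=\mathcal S(s,\mathbf U,0)-Rs .
$$

By (C2), $e_0$ is the linear term in $\boldsymbol\zeta$ at $s=0$, $U_l=\eta I$. So $e_2$ is $O(h)$ plus a term linear in $\boldsymbol\zeta$ with coefficient $O(\|s\|+\eta\nu)$. That term has mean zero given $\mathbf U$. We obtain

$$
\|e_1\|\le C\eta\|s\|(\nu+\|s\|),\qquad \|\mathbb Ee_1\|\le C\eta\|s\|(\eta\nu+\|s\|),
$$
$$
\|e_0\|\le C\eta\sigma,\qquad \|e_2\|\le C\eta\sigma\varrho,\qquad \|\mathbb Ee_2\|\le Ch .
$$

These bounds give the first half of (1). They also give (3), because $\mathbb E[e_0\mid\mathbf U]=0$, $e_1$ depends only on $\mathbf U$, and $\mathbb Ee_0e_0^\top=\sigma^2(I-R)^2/M$.

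Both $\beta$ and $1+R$ are bounded away from zero on $[0,\bar z]$, and $K$ is uniformly positive definite. Hence $\|R\|\le1-c\eta$. We apply

$$
\|a+e\|^{2q}\le\|a\|^{2q}+2q\|a\|^{2q-2}\langle a,e\rangle+C\bigl(\|a\|^{2q-2}\|e\|^2+\|e\|^{2q}\bigr)
$$

with $a=Rs$ and $e=e_0+e_1+e_2$. This yields

$$
\mathbb E\|s'\|^{2q}\le\bigl(1-c\eta+C\eta(\delta_0+\varepsilon_0)\bigr)\|s\|^{2q}+C\eta\varepsilon^2\|s\|^{2q-2}+C\eta\varepsilon^{2q}.
$$

For small $\delta_0,\varepsilon_0$, Young's inequality gives (2) with a smaller $c$.

*Tangent coordinate.* Write $\theta'-\theta=\Theta(s,\mathbf U,\boldsymbol\zeta)$. For a small normal vector $a$ and a small tangent vector $t$,

$$
\pi(\theta+a+t)=\theta+t+O\bigl(\|t\|(\|a\|+\|t\|)\bigr),
$$

since $\pi(\theta+a)=\theta$ and $\partial\pi(\theta)=P$. Also $P(x-\theta)=0$. Thus $\Theta$ has no constant or linear part in $(s,\boldsymbol\zeta)$, and its quadratic part $\Theta_2$ is that of $P(x'-x)$.

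We expand $\Theta$ in $\boldsymbol\zeta$.

- The constant term is $\Theta(s,\mathbf U,0)$. It vanishes at $\mathbf U=0$, so it is $O(\eta\|s\|^2)$ and equals $\Theta_2(s,\mathbf U,0)+O(\eta\|s\|^3)$. Replacing each $U_l$ by its mean changes the expectation of $\Theta_2$ by $O(\eta^2\nu\|s\|^2)$.
- The linear term is $O(\eta\sigma\|s\|)$ and has mean zero.
- The remainder is $\Theta_2(0,\eta I,\boldsymbol\zeta)+O(h\varrho)$, which is $O(h)$.

The size bounds complete (1), and (C3) gives (4). ∎

**Theorem A.3.** The averaged iterates of a regular update track (5), with $\varphi$ given by (6).

*Proof.* We remove the fast variable with a corrector, as in the perturbed test function method (Kushner and Yin, 2003).

*Step 1: the corrector.* Define $\mathcal D(S)=(S-RSR)/\eta$. Since $R=I-\eta K\beta$, this operator is smooth in $(\theta,\eta)$ up to $\eta=0$. Its eigenvalues are $(1-R(\eta\lambda_i)R(\eta\lambda_j))/\eta\ge c$. Hence $Q_\theta=\mathcal L\circ\mathcal D^{-1}$ is bounded and Lipschitz in $\theta$, uniformly in $\eta$. Set

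$$
\Psi=\theta-Q_\theta(ss^\top),\qquad S_*=\frac{\sigma^2}M(I-R)(I+R)^{-1}.
$$

Then $\eta\mathcal D(S_*)=\sigma^2(I-R)^2/M$. By Lemma A.2(1), replacing $Q_{\theta'}$ by $Q_\theta$ in $\Psi'$ costs at most $C\|\theta'-\theta\|\|s'\|^2=O(\mathcal E)$. In parts (3) and (4) of the lemma, the terms containing $ss^\top$ now cancel:

$$
\mathbb E\Psi'-\Psi=h\mathcal B(\omega)-\eta\mathcal L(S_*)+O(\mathcal E).
$$

As $S_*$ commutes with $K$, we have $\eta\mathcal L(S_*)=\frac hM\mathcal B\bigl(\alpha\beta(I+R)^{-1}\bigr)$. By (6) and (11),

$$
\mathbb E\Psi'-\Psi=h\,v_\eta(\theta)+O(\mathcal E),\qquad v_\eta=-\tfrac14\nabla_\Gamma\mathcal R_\eta .\tag{12}
$$

The field $v_\eta$ is bounded and Lipschitz, uniformly in $\eta$. Lemma A.2(1) also gives

$$
\|\Psi'-\Psi\|\le C(\eta\|s\|^2+\eta\sigma\|s\|+h).\tag{13}
$$

*Step 2: staying near $\Gamma$.* Let $N=\lfloor T/h\rfloor$ and $\delta\le\delta_0$. Let $\tau$ be the first $k\le N$ at which $\|s_k\|>\delta$ or $\|\theta_k-X(kh)\|>\delta$, with $\tau=\infty$ if there is none. Since $s_0=0$, Lemma A.2(2) and induction give

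$$
\mathbb E\bigl[\|s_k\|^{2q}\mathbb 1\{k\le\tau\}\bigr]\le C\varepsilon^{2q}.\tag{14}
$$

Now $N\le T\bar\sigma^2\varepsilon^{-4}$. By a union bound, $\|s_k\|\le\delta$ for all $k\le\tau\wedge N$, except with probability $C\varepsilon^{2q-4}\delta^{-2q}$.

*Step 3: following the flow.* Let $\mathcal M_k$ be the martingale part of $\Psi_{k\wedge\tau}$. By (13) and (14), its increments have second moment at most $Ch\varepsilon^2$. Since $q\ge3$, (14) also gives $\|\mathcal E_k\mathbb 1\{k<\tau\}\|_{L^2}\le Ch(\varepsilon+\eta\nu)$. By Doob's inequality,

$$
\Xi:=\max_{k\le N}\|\mathcal M_k\|+\sum_{k<\tau\wedge N}\mathcal E_k+h
\quad\text{satisfies}\quad\|\Xi\|_{L^2}\le C(\varepsilon+\eta\nu).
$$

Sum (12) and subtract $X(kh)=\theta_0+h\sum_{j<k}v_\eta(X(jh))+O(h)$. On the event of Step 2, the discrete Grönwall inequality yields

$$
\|\theta_k-X(kh)\|\le C(\Xi+\delta^2),\qquad k\le\tau\wedge N .
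$$

Decrease $\delta_0$ so that $C\delta_0\le1/2$. Then $\tau=\infty$ unless $C\Xi>\delta/2$, which has probability $O((\varepsilon+\eta\nu)^2/\delta^2)$. Finally, $\|x_k-\theta_k\|\le C\|s_k\|$. Rescaling $\delta$ and enlarging $C$ proves (4). ∎

## Appendix B. Profiles of the update rules

**Proof of Theorem 3.3.** The stage equations are

$$
Y_i=x-\sum_ja_{ij}J(Y_j)^\top\bigl(Ur(Y_j)-\zeta\bigr).
$$

At $x=Y_i=\theta$, $U=\eta I$ and $\zeta=0$, their Jacobian in $Y$ is $I+\eta A\otimes J^\top J$. It is invertible by Assumption 3.1. The implicit function theorem and compactness give a smooth solution, unique in a ball of fixed radius around $x$. For SPP, any minimizer $x'$ in (1) satisfies

$$
\|x'-x\|^2\le2\eta f_\gamma(x)\le C(\|s\|^2+\varepsilon^2),
$$

so it is this solution.

Uniqueness gives the two identities in (C1). Moreover,

$$
P(\Phi-x)=-\sum_ib_i\,PJ(Y_i)^\top\bigl(Ur(Y_i)-\zeta\bigr).\tag{15}
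$$

Both $PJ(Y_i)^\top$ and $Ur(Y_i)-\zeta$ vanish at $(s,\zeta)=0$, which completes (C1).

Now take $U=\eta I$ and put $e=s-\sigma\xi$. To first order, $Y_i=\theta+J^\top K^{-1}s_i$, where $s_i=s-\eta K\sum_ja_{ij}(s_j-\sigma\xi)$. The solution is $s_i=\sigma\xi+g_ie$. The linear part of $r(\Phi)$ is therefore $s-\eta K\beta e=Rs+\beta K\zeta$, which is (C2).

The quadratic part of (15) is

$$
-\eta\sum_ib_i\,\mathcal B\bigl(g_ie\,(\sigma\xi+g_ie)^\top K^{-1}\bigr).
$$

Its expectation is

$$
-\eta\sum_ib_i\,\mathcal B(g_iss^\top g_iK^{-1})+\eta\sigma^2\mathcal B\bigl((\beta-\alpha)K^{-1}\bigr).
$$

Since $\beta-\alpha=z\omega$, the last term is $h\mathcal B(\omega)$. Thus (C3) holds with $\mathcal L(S)=\sum_ib_i\mathcal B(g_iSg_iK^{-1})$, and Theorem A.3 applies. ∎

**Proof of Theorem 4.1.** The displacement $\Delta x=\Phi-x$ solves

$$
\Delta x=-J(x)^\top\bigl(Us-\zeta+UJ(x)\Delta x\bigr)-\iota\sum_i(Us-\zeta)_i\nabla^2r_i(x)\Delta x,
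$$

with $\iota=0$ for Gauss–Newton and $\iota=1$ for Newton. The update is smooth because $I+\eta J^\top J$ is invertible. After applying $P$, each term is a product of two factors that vanish at $(s,\zeta)=0$. So (C1) holds.

At $U=\eta I$, the linear part of $\Delta x$ is $-\eta J^\top Re$, where $R=1/(1+z)$. This is (C2) with $\beta=R$. The quadratic part of $P\Delta x$ is

$$
-\eta\mathcal B(Re\,s^\top K^{-1})+\iota\eta^2\mathcal B(ee^\top R).
$$

Hence (C3) holds with

$$
\mathcal L(S)=\mathcal B(RSK^{-1})-\iota\eta\mathcal B(SR),\qquad \alpha=(1-\iota z)R,\qquad\omega=\iota R .
$$

Theorem A.3 and substitution in (6) give both formulas. ∎

## Appendix C. Proof of Theorem 3.5

By rescaling the loss we take $\eta=1$. Write $i\sim j$ if $g_i$ and $g_j$ are the same rational function. Suppose that (8) fails at $z$, and put $w=g(z)$. Both $w$ and $Aw=(\mathbf1-g(z))/z$ are constant on equivalence classes. For $Aw$ at $z=0$ this follows by continuity.

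*Step 1: expansive Hessians.* Choose $L<\ell$ close to $\ell$ so that $I+LA$ is invertible and $\beta^2-2\omega-2\alpha/L>0$ at $z$. In $\mathbb R^2$, define

$$
c=-(w/L+Aw),\qquad n_i=(tc_i,\,1)^\top,\qquad H_i=L\,n_in_i^\top .
$$

Then $H_i=H_j$ whenever $i\sim j$. With $\mathbf e=(1,0)^\top$, consider the linear system

$$
\delta Y_i=\mathbf e-\sum_ja_{ij}H_j\delta Y_j,\qquad \delta\Phi=\mathbf e-\sum_ib_iH_i\delta Y_i .\tag{16}
$$

It is nonsingular at $t=0$, and hence for small $t$. The scalars $k_i=-L\langle n_i,\delta Y_i\rangle$ satisfy

$$
k_i=-L\Bigl(tc_i+\sum_ja_{ij}(1+t^2c_ic_j)k_j\Bigr).
$$

Since $-Lc=(I+LA)w$, we get $k=tw+O(t^3)$. Therefore

$$
\delta\Phi=\mathbf e+\sum_ib_ik_in_i=\bigl(1-t^2(\alpha/L+\omega),\ t\beta\bigr)^\top+O(t^3),
$$
$$
\|\delta\Phi\|^2=1+t^2\bigl(\beta^2-2\omega-2\alpha/L\bigr)+O(t^3).
$$

Fix a small $t>0$ with $\|\delta\Phi\|>1$ and all $\|H_i\|<\ell$. Add the same small multiple of $I$ to every $H_i$. By continuity, (16) still has a solution with $\|\delta\Phi\|>1$, and now $0\prec H_i\prec\ell I$.

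*Step 2: a convex loss with these Hessians.* Choose $\mu\in(0,\ell)$ such that $I+\mu A$ is invertible and $g_i(\mu)\ne g_j(\mu)$ whenever $i\not\sim j$. Only finitely many values are excluded. For the loss $\frac\mu2\|x\|^2$ and the starting point $\mathbf e$, the stages are $Y_i=g_i(\mu)\mathbf e$. Two of them coincide exactly when their indices are equivalent.

Choose $r_0$ so that the balls of radius $r_0$ around distinct stages are disjoint. Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $\epsilon\in(0,1)$, set $\chi(v)=\chi_0(\epsilon\log(\|v\|/r_0))$ and $\chi(0)=1$. Then $\chi$ is smooth and $\|\nabla^j\chi(v)\|\le C\epsilon\|v\|^{-j}$ for $j=1,2$. Summing over one index per class, define

$$
\tilde f(x)=\frac\mu2\|x\|^2+\frac12\sum_i\chi(x-Y_i)\,(x-Y_i)^\top(H_i-\mu I)(x-Y_i).
$$

In the $i$-th ball, $\nabla^2\tilde f=(1-\chi)\mu I+\chi H_i+O(\epsilon)$. Outside the balls it is $\mu I$. So $0\prec\nabla^2\tilde f\prec\ell I$ everywhere when $\epsilon$ is small.

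For small $v$ we have exactly $\nabla\tilde f(Y_i+v)=\mu Y_i+H_iv$. Thus the points $Y_i$ solve (2) from $\mathbf e$, and for small $t'$ the points $Y_i+t'\delta Y_i$ solve it from $(1+t')\mathbf e$. The inputs are at distance $|t'|$ and the outputs at distance $|t'|\|\delta\Phi\|>|t'|$. This contradicts $\ell$-contractivity and proves (8).

*Step 3: consequences and tightness.* Taking $z=0$ gives $1-2\kappa\le2/\ell$. Letting $\ell\to\infty$ gives $2\omega\ge\beta^2$, and (7) then gives the bound on $\varphi$.

The one-stage scheme $A=a:=\frac12-\frac1\ell$ has $\beta^2-2\omega=(1-2a)\alpha=2\alpha/\ell$. Let $\delta Y$ and $\delta G$ be the differences between its stages and between their gradients for two inputs. Then $\delta x=\delta Y+a\,\delta G$ and $\delta\Phi=\delta Y-(1-a)\delta G$, so

$$
\|\delta\Phi\|^2-\|\delta x\|^2=-2\langle\delta Y,\delta G\rangle+\frac2\ell\|\delta G\|^2\le0
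$$

by cocoercivity of the gradient. This scheme is therefore $\ell$-contractive. ∎

## Appendix D. Proof of Theorem 3.6

We use a hyperbolic parametrization with a time-varying scale, as Even et al. (2023) do for explicit steps. Constants may depend on $F,y,x_0,\eta,\varsigma$. Put

$$
a_j=|u_{0,j}v_{0,j}|,\qquad V(\psi)=\sum_j2a_j\cosh\psi_j,\qquad \psi_k=\log|u_k/v_k| .
$$

**Lemma D.1 (Exact step).** Suppose step $k$ uses sample $i$ with noisy label $\tilde y$, and let $c_k=2\eta(\langle F_i,w_{k+1}\rangle-\tilde y)$. The step is unique, and $|c_k|<1$. With $G_0=1$ and $G_{k+1}=G_k/(1-c_k^2)$,

$$
\psi_{k+1}=\psi_k-2\operatorname{artanh}(c_k)F_i,\qquad w_k=G_k\nabla V(\psi_k),\qquad\|x_k\|^2=G_kV(\psi_k),\tag{17}
$$

$$
|c_k|\ge\min\Bigl\{\frac12,\ \frac{|\langle F_i,w_k\rangle-\tilde y|}{1/(2\eta)+6\|x_k\|^2}\Bigr\}.\tag{18}
$$

*Proof.* A minimizer exists by coercivity. Stationarity gives

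$$
(\mathbf1+c_kF_i)\odot u_{k+1}=u_k,\qquad(\mathbf1-c_kF_i)\odot v_{k+1}=v_k .
$$

By induction no coordinate vanishes. Changing the sign of a coordinate preserves the loss, so a minimizer has the same signs as $x_k$. Hence $|c_k|<1$. Multiplying and dividing the two equations gives (17).

Define $P_\pm=\frac12(\|x_k\|^2\pm\langle F_i,w_k\rangle)>0$. Then $c_k$ solves

$$
\frac c{2\eta}=\frac{P_+}{(1+c)^2}-\frac{P_-}{(1-c)^2}-\tilde y .
$$

On $(-1,1)$ the left side increases and the right side decreases, which proves uniqueness. For $|c|\le1/2$ we have $|(1\pm c)^{-2}-1|\le6|c|$, which proves (18). ∎

By (17), $\psi_k$ stays in $\mathcal A=\psi_0+\operatorname{row}F$. The strongly convex function $V$ has a unique minimizer $\psi_*$ on $\mathcal A$, with value $V_*>0$. Put $\Delta=V^2-V_*^2$.

**Lemma D.2.** The quantity $V^2-\langle F_i,\nabla V\rangle^2$ is constant along lines parallel to $F_i$. Moreover, for some $\mu\in(0,1)$,

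$$
\mu\Delta\le\|F\nabla V\|_\infty^2\le\Delta\qquad\text{on }\mathcal A.\tag{19}
$$

*Proof.* Along $t\mapsto\psi+tF_i$ we have $V''=V$, because $F_{ij}^2=1$. So $V^2-(V')^2$ is constant and equals the squared minimum of $V$ on the line. For a line in $\mathcal A$ this is at least $V_*^2$, which gives the upper bound.

On bounded subsets of $\mathcal A$, strong convexity gives $V-V_*\le C\|F\nabla V\|_\infty^2$, and $V+V_*$ is bounded. For large $\|\psi\|_\infty$,

$$
\langle\psi-\psi_0,\nabla V\rangle=\sum_j2a_j(\psi_j-\psi_{0,j})\sinh\psi_j\ge c\|\psi\|_\infty V .
$$

Indeed, every summand is bounded below, the largest coordinate contributes at least a constant times $\|\psi\|_\infty e^{\|\psi\|_\infty}$, and $V\le Ce^{\|\psi\|_\infty}$. Since $\psi-\psi_0\in\operatorname{row}F$, the left side is at most $C\|\psi\|_\infty\|F\nabla V\|_\infty$. The lower bound follows in both regions. ∎

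**Growth of the scale and proof of part 2.** Let $e_k=\|Fw_k-y\|_\infty$. By (17), (19) and $G_k\ge1$,

$$
\|x_k\|^2\le G_kV_*+\mu^{-1/2}\|Fw_k\|_\infty\le CG_k(1+e_k).
$$

Given the past, designate one pair of a sample and a noise sign for which $|\langle F_i,w_k\rangle-\tilde y|=e_k+\varsigma$. If this pair is drawn, (18) gives $|c_k|\ge c_*/G_k$ for a deterministic $c_*>0$, and then

$$
G_{k+1}^2\ge G_k^2(1+2c_k^2)\ge G_k^2+2c_*^2 .
$$

The indicators of these draws are i.i.d. Bernoulli$(1/(2n))$, and $G_k$ never decreases. By the strong law of large numbers,

$$
\liminf_k G_k^2/k\ge c_*^2/n\quad\text{almost surely}.\tag{20}
$$

Since $|\sinh t|\ge|t|$ and $\|\psi_k\|\ge\operatorname{dist}(\psi_0,\operatorname{row}F)$, (17) gives $\|w_k\|\ge G_kd_0$. Part 2 follows.

**Proof of part 1.** As $|c_k|<1$, the sampled row satisfies

$$
|\langle F_i,w_{k+1}\rangle|\le B:=\|y\|_\infty+\varsigma+1/(2\eta).
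$$

Let $I_k$ indicate that step $k$ draws the first index maximizing $|\langle F_i,\nabla V(\psi_k)\rangle|$. These indicators are i.i.d. Bernoulli$(1/n)$. With $\Delta_k=\Delta(\psi_k)$, Lemma D.2 gives

$$
\Delta_{k+1}\le(1-\mu I_k)\Delta_k+B^2/G_{k+1}^2.\tag{21}
$$

Choose $\epsilon>0$ so that $\rho_k=(1+\epsilon)(1-\mu I_k)$ has $\mathbb E\rho_k^4<1$. Define $Z_0=1$ and $Z_{k+1}=\rho_kZ_k+1$. Minkowski's inequality gives $\sup_k\mathbb EZ_k^4<\infty$, so $Z_k=o(\sqrt k)$ almost surely by Borel–Cantelli. The martingale differences $Z_{k+1}-(\mathbb E\rho_0)Z_k-1$ have bounded variance, so their averages tend to zero. Hence

$$
\frac1N\sum_{k<N}Z_k\to\frac1{1-\mathbb E\rho_0}\quad\text{almost surely}.
$$

Also $\rho_k>0$ and $\prod_{j\le k}\rho_j\to0$ almost surely. Therefore any sequence that eventually satisfies $W_{k+1}\le\rho_kW_k+C$ obeys $W_k\le CZ_k+o(1)$.

We use this comparison twice. By (20) and (21), it applies to $W_k=k\Delta_k$, so $\Delta_k\to0$. Then $\psi_k\to\psi_*$, and (17) gives $c_k\to0$ and $G_{k+1}/G_k\to1$. The comparison now applies to $W_k=G_k^2\Delta_k$. Together with (19), it yields

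$$
\|Fw_k\|_\infty^2\le G_k^2\Delta_k\le B^2Z_k+o(1).\tag{22}
$$

Averaging over $k$ proves part 1.

**Proof of part 3.** Here all $a_j$ equal one value $a$, $\mathcal A=\operatorname{row}F$ and $\psi_*=0$. Thus $w_k=2aG_k\sinh\psi_k$, with $\psi_k\in\operatorname{row}F$ and $\|\psi_k\|^2\le C\Delta_k\to0$. By (20) and (22), for large $k$,

$$
\operatorname{dist}(w_k,\operatorname{row}F)\le CG_k\|\psi_k\|^3\le C\,\frac{(G_k^2\Delta_k)^{3/2}}{G_k^2}=o(k^{-1/4}).
$$

∎
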